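# A Sharp Dimension Threshold for Proper Learning of Gaussian Mixtures via Positive Exponential Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A *proper* learner for mixtures of $k$ Gaussians must return a mixture of at most $k$ Gaussians within total variation distance $\varepsilon$ of the sampled distribution. Without separation assumptions, published proper learners take time exponential in $k$, even on the line. We determine in which dimensions polynomial time is possible when the components share a known covariance. Positive exponential features turn a mixture density into an operator whose rank is at most the number of components. Using this operator, we give a proper learner in $\mathbb R^d$ with running time $d^{O(d)}\operatorname{poly}(k/\varepsilon)$, for arbitrary means and weights. Under the randomized Exponential Time Hypothesis, the factor $d^{O(d)}$ cannot be replaced by $d^{o(d)}$. Polynomial time is therefore possible up to dimension of order $\log(k/\varepsilon)/\log\log(k/\varepsilon)$ and, under that hypothesis, no further. In fixed dimension, the common covariance may be unknown.

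## 1 Introduction

Gaussian mixtures are a standard model for clustering and density estimation. Recovering their parameters can require a number of samples exponential in the number of components $k$ (Moitra & Valiant, 2010), whereas polynomially many samples determine the density (Suresh et al., 2014; Ashtiani et al., 2018). Proper learning lies between these two tasks. It asks only for an accurate density, but that density must itself be a mixture of at most $k$ Gaussians.

Whether proper learning is possible in time polynomial in $k$ and $1/\varepsilon$ is a long-standing question (Diakonikolas, 2016; Li & Schmidt, 2017). Liu et al. (2022) record it as open on the line and conjecture that the problem is hard there when variances are arbitrary. Recent work on components with a common covariance achieves either a proper output for fixed $k$ (He & Cheng, 2026) or time polynomial in $k$ without a proper output (Diakonikolas & Kane, 2025; Do & Dao, 2026).

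Our starting point comes from efficient Transformers. Likhosherstov et al. (2023), extending Choromanski et al. (2021), factor the Gaussian kernel into *dense exponential* features, which are exponentials of quadratic forms. These features are positive and closed under multiplication, so their second moments have closed forms. They use this to minimize the variance of an attention approximation. We take the second moment over the other argument of the feature, against the unknown mixing distribution. The result is an operator of rank at most $k$ which depends linearly on the observed density.

**Contributions:** We settle the dependence of proper learning on the dimension for mixtures with a known common covariance.

1. We round any sufficiently accurate mixture, with any number of components, to at most $k$ components. This takes one eigendecomposition and one linear program (Theorem 3.2).

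2. We obtain a proper learner with running time $r^{O(r)}\operatorname{poly}(d,k,1/\varepsilon)$, where $r\le d$ bounds the dimension of the affine span of the means (Theorem 4.2). For fixed $d$, we also handle an unknown common covariance in polynomial time (Theorem 4.3).

3. We prove a matching conditional lower bound, which holds even if the learner may return any number of components (Theorem 5.1).

## 2 Prerequisites

### 2.1 Gaussian Location Mixtures and Proper Learning

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. For a finite signed measure $\sigma$, put $p_\sigma=\sigma*\varphi$. A *$k$-mixture* is a density $p_P$, where $P$ is a probability measure with at most $k$ atoms. The unknown measure is always $P^*$. We assume nothing about the size or separation of its atoms, or about their weights. A known common covariance reduces to the identity by a linear change of variables.

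**Definition 2.1.** A *proper learner* receives $d$, $k$, $\varepsilon\in(0,1/2)$ and independent samples from a $k$-mixture $p_{P^*}$. With probability at least $9/10$, it returns a probability measure $Q$ with at most $k$ atoms such that $\mathrm{TV}(p_Q,p_{P^*})\le\varepsilon$.

Learners are randomized Turing machines which may read any number of digits of a sample. Running times omit factors polynomial in the length of the samples' integer parts and, for a covariance $\Sigma$, in $\log(\|\Sigma\|+\|\Sigma^{-1}\|)$. All constants in exponents are absolute.

### 2.2 Existing Learners without Separation

| Work | Setting | Output | Time |
|---|---|---|---|
| Suresh et al. (2014) | spherical, any $d$ | $k$ components | $\operatorname{poly}(d)(k/\varepsilon)^{O(k^2)}$ |
| Bhaskara et al. (2015) | axis-aligned, fixed $d$ | $O(k/\varepsilon^3)$ components | polynomial |
| Li & Schmidt (2017) | $d=1$, any variances | $k$ components | exponential in $k$ |
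| Diakonikolas & Kane (2020) | identity covariance | more than $k$ components | $\operatorname{poly}(d)(k/\varepsilon)^{O(\log^2k)}$ |
| Liu et al. (2022) | $d=1$, any variances | $k\operatorname{polylog}(k/\varepsilon)$ components | polynomial |
| He & Cheng (2026) | identity covariance | $k$ components | polynomial for fixed $k$ |
| **Theorem 4.2** | identity covariance | $k$ components | $d^{O(d)}\operatorname{poly}(k/\varepsilon)$ |

The use of moment matrices to count components goes back at least to Lindsay (1989). Their low rank also underlies the covers of Diakonikolas & Kane (2020) and the approximation lower bounds of Ma et al. (2024).

### 2.3 Dense Exponential Features

The features of Likhosherstov et al. (2023) are multiples of $\exp(\omega^\top\mathbf A\omega+\omega^\top\mathbf B\mu+\mu^\top\mathbf C\mu)$. We absorb the Gaussian weight on $\omega$ into the feature and work with
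$$f_\mu(\omega)=\varphi(\omega-\mu)^{1/2}\in L^2(\mathbb R^d),$$
which has $\mathbf A=\mathbf C=-I/4$ and $\mathbf B=I/2$. Completing the square gives
$$\langle f_\mu,f_\nu\rangle=e^{-\|\mu-\nu\|^2/8}.\tag{1}$$
Thus the features are unit vectors with positive inner products.

## 3 The Feature Operator of a Mixture

We first identify the second moment of the features with the mixture density. We then use its rank to remove components. All proofs are in Appendix A.

### 3.1 The Second Moment Is Observable

For a finitely supported signed measure $\sigma$, define
$$m_\sigma=\int f_\mu\,d\sigma(\mu),\qquad T_\sigma=\int f_\mu\otimes f_\mu\,d\sigma(\mu).$$
Norms and inner products of the operators $T_\sigma$ are Hilbert–Schmidt. We write $T_\mu=f_\mu\otimes f_\mu$.

**Theorem 3.1.** *The integral kernel of $T_\sigma$ is $e^{-\|\omega-\omega'\|^2/8}\,p_\sigma\big(\tfrac{\omega+\omega'}2\big)$, and*
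$$\|T_\sigma\|^2=\iint e^{-\|\mu-\nu\|^2/4}\,d\sigma(\mu)\,d\sigma(\nu)=(4\pi)^{d/2}\|p_\sigma\|_2^2.$$

The operator $T_{P^*}$ has rank at most $k$. Hence, if $p_P$ is close to $p_{P^*}$, the features of the atoms of $P$ lie on average near a $k$-dimensional subspace. This holds even when the atoms of $P^*$ cannot be identified.

### 3.2 Rounding to $k$ Components

Given a probability measure $P=\sum_{j=1}^Mu_j\delta_{\mu_j}$, the procedure $\mathrm{Round}(P)$ has three steps.

1. Let $\Pi$ project onto the top $k$ eigenvectors of $T_P$, or onto its range if its rank is smaller. Put $r_j=\|(I-\Pi)f_{\mu_j}\|$.

2. Find an optimal basic solution of
$$\min_{v\ge0}\ \sum_jv_jr_j\quad\text{subject to}\quad\sum_jv_j\Pi f_{\mu_j}=\sum_ju_j\Pi f_{\mu_j}.\tag{2}$$

3. Return $\sum_jv_j\delta_{\mu_j}$, normalized to have mass one.

The first two steps adapt the spectral recombination of Hayakawa et al. (2022). Here Theorem 3.1 supplies the spectral decay which that method needs. Moreover, (2) has no constraint on the total mass, since such a constraint would cost an extra atom. Positivity of the features bounds the mass instead.

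**Theorem 3.2.** *Let*
$$\rho=\sqrt{2\log(12d\sqrt k/\varepsilon)},\qquad\theta=\Big(\frac{\varepsilon}{10k}\Big)^6(4\rho)^{-3d}.$$
*If $\|T_P-T_{P^*}\|\le\theta$, then $Q=\mathrm{Round}(P)$ has at most $k$ atoms and $\mathrm{TV}(p_Q,p_{P^*})\le\varepsilon$.*

By (1), the procedure can be carried out on an explicit $M\times M$ Gram matrix, in time $\operatorname{poly}(M,d,\log(1/\theta))$. The inequality
$$x^d\le d^de^x\qquad(x\ge0),\tag{3}$$
applied to $x=\rho^2$, shows that $1/\theta\le d^{O(d)}\operatorname{poly}(k/\varepsilon)$.

## 4 Towards a Proper Learner

### 4.1 Finding an Accurate Mixture

We construct $P$ by kernel herding (Chen et al., 2010; Bach et al., 2012). Set $\eta=\theta^2/5$ and $M=\lceil1/\eta\rceil$, and draw $N=\lceil100\cdot2^d/\eta^2\rceil$ samples $X_1,\dots,X_N$. Start from $\mu_1=0$. For $t<M$, let $\mu_{t+1}$ minimize
$$h_t(\mu)=\frac1t\sum_{s\le t}e^{-\|\mu-\mu_s\|^2/4}-\frac{2^{d/2}}N\sum_{i\le N}e^{-\|\mu-X_i\|^2/2}\tag{4}$$
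over $\mathbb R^d$, up to additive error $\eta$. Let $P$ be uniform on $\mu_1,\dots,\mu_M$.

A grid search for (4) would put $d$ in the exponent of $1/\varepsilon$. We instead minimize local Taylor polynomials of logarithmic degree.

**Theorem 4.1.** *For every $\theta\in(0,1)$, this measure $P$ can be computed in time $d^{O(d)}\operatorname{poly}(1/\theta)$. It satisfies $\|T_P-T_{P^*}\|\le\theta$ with probability at least $0.99$.*

### 4.2 Means in a Subspace

Theorems 3.2 and 4.1 give a proper learner. A preliminary spectral projection (Vempala & Wang, 2004) replaces the ambient dimension by the dimension spanned by the means.

**Theorem 4.2.** *Suppose the means lie in an unknown affine subspace of dimension at most $r$, where $r\ge1$ is given. There is a proper learner which uses $r^{O(r)}\operatorname{poly}(d,k,1/\varepsilon)$ samples and time.*

The choice $r=\min(d,k)$ is always valid.

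### 4.3 Unknown Common Covariance

For covariance $\Sigma$, the matching features have matrix parameters $\mathbf A=\mathbf C=-\Sigma^{-1}/4$ and $\mathbf B=\Sigma^{-1}/2$. In fixed dimension, the samples yield a polynomial list of candidates for them.

**Theorem 4.3.** *Fix $d$. Mixtures of $k$ Gaussians in $\mathbb R^d$ with an unknown common covariance $\Sigma\succ0$ can be learned to total variation $\varepsilon$, with probability at least $9/10$, in time $(k/\varepsilon)^{O(d^2)}$ up to a factor depending on $d$. The output is a mixture of at most $k$ Gaussians with a common covariance.*

## 5 Optimality of the Dependence on Dimension

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $2^{cn}$.

**Theorem 5.1.** *Assume rETH.*

*(a) No proper learner runs in time $d^{o(d)}\operatorname{poly}(k/\varepsilon)$.*

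*(b) If $d_0(x)\log\log x/\log x\to\infty$, no proper learner runs in time $\operatorname{poly}(k/\varepsilon)$ on all inputs with $d\le d_0(k/\varepsilon)$.*

*Both statements hold even if the learner may return any number of identity-covariance components.*

Theorem 4.2 gives polynomial time for $d=O(\log(k/\varepsilon)/\log\log(k/\varepsilon))$, so the threshold in (b) is sharp.

The reduction hides a satisfying assignment in the means. It must generate samples without knowing that assignment, and it must store $\Omega(\log d)$ bits of the assignment per coordinate. The next lemma makes both possible. A *formula of size $n$* is a CNF with at most $n$ literal occurrences, at most three per clause and at most three per variable. Let $\mathbb F$ be the field with $1024$ elements.

**Lemma 5.2.** *From a formula of size $n$ one can construct, in polynomial time, an integer $B=\Theta(\sqrt n)$ and $900B^2$ tests on strings over $\mathbb F$. The strings consist of $60B$ segments of $2700B$ symbols each, and the following hold.*

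1. *Each test reads two segments and runs in polynomial time.*
2. *If some string passes all tests, the formula is satisfiable.*
3. *If the formula is satisfiable, there is a distribution on passing strings whose marginal on any given set of at most $B^2$ positions can be sampled in polynomial time from the formula alone.*

The construction uses ideas from secure computation. These are proofs made from the views of virtual parties (Ishai et al., 2007), packed and algebraic-geometric secret sharing (Franklin & Yung, 1992; Chen & Cramer, 2006), and routing between packed secrets (Goyal et al., 2021). We pass from Gaussian noise to randomly revealed coordinates as in Duc et al. (2014).

## 6 Conclusion

The second moment of positive exponential features makes the constraint of $k$ components inexpensive to enforce. The cost of proper learning lies in finding any accurate Gaussian mixture. Under rETH, its dependence on the dimension is $d^{\Theta(d)}$.

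Our polynomial exponents are large, and we do not attain the optimal sample complexity. We also leave open the case of unequal variances, including the conjecture of Liu et al. (2022).

## A Proofs

### A.1 Proof of Theorem 3.1

The parallelogram law gives
$$f_\mu(\omega)f_\mu(\omega')=e^{-\|\omega-\omega'\|^2/8}\,\varphi\Big(\frac{\omega+\omega'}2-\mu\Big).$$
Integrating against $\sigma$ gives the kernel. The change of variables $(\omega,\omega')\mapsto((\omega+\omega')/2,\ \omega-\omega')$ preserves volume, and $\int e^{-\|u\|^2/4}du=(4\pi)^{d/2}$. Hence $\|T_\sigma\|^2=(4\pi)^{d/2}\|p_\sigma\|_2^2$. The remaining equality follows from $\langle T_\mu,T_\nu\rangle=\langle f_\mu,f_\nu\rangle^2$ and (1). ∎

### A.2 Proof of Theorem 3.2

We first compare the norms involved.

**Lemma A.1.** *Every finitely supported $\sigma$ satisfies $\|m_\sigma\|\le2^{d/4}\|T_\sigma\|$. If $\sigma$ has at most $2k$ atoms, whose absolute weights sum to at most $W$, then for every $\rho>0$,*
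$$\|p_\sigma\|_1\le\sqrt{2k(2\rho)^d}\;W^{2/3}\|m_\sigma\|^{1/3}+2dWe^{-\rho^2/2}.$$

*Proof.* Let $\hat\sigma(t)=\int e^{it^\top\mu}d\sigma(\mu)$. By (1) and Theorem 3.1,
$$\|m_\sigma\|^2=(2/\pi)^{d/2}\int|\hat\sigma|^2e^{-2\|t\|^2}dt,\qquad\|T_\sigma\|^2=\pi^{-d/2}\int|\hat\sigma|^2e^{-\|t\|^2}dt.$$
This proves the first claim. Plancherel's identity, Hölder's inequality and $|\hat\sigma|\le W$ give
$$\|p_\sigma\|_2^2\le(2\pi)^{-d}\Big(\int|\hat\sigma|^2e^{-2\|t\|^2}dt\Big)^{1/3}\Big(\int|\hat\sigma|^2e^{-\|t\|^2/2}dt\Big)^{2/3}\le\|m_\sigma\|^{2/3}W^{4/3}.$$
Apply Cauchy–Schwarz on the union of the cubes of side $2\rho$ centred at the atoms. Outside this union, each component has mass at most $2de^{-\rho^2/2}$. ∎

*Proof of the theorem.* Let $\Pi^*$ project onto the span of the features of the atoms of $P^*$. Its rank is at most $k$, and $\operatorname{tr}(\Pi^*T_{P^*})=1=\operatorname{tr}T_P$. Among orthogonal projections of rank at most $k$, $\Pi$ maximizes the trace against $T_P$. Therefore
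$$\sum_ju_jr_j^2=1-\operatorname{tr}(\Pi T_P)\le\operatorname{tr}\big(\Pi^*(T_{P^*}-T_P)\big)\le\sqrt k\,\theta.$$

The program (2) is feasible at $v=u$, is bounded below, and has at most $k$ independent equality constraints. An optimal basic solution thus exists and has at most $k$ nonzero entries. Put $Q_0=\sum_jv_j\delta_{\mu_j}$. Since $\Pi(m_{Q_0}-m_P)=0$,
$$\|m_{Q_0}-m_P\|\le\sum_j(v_j+u_j)r_j\le2\sum_ju_jr_j\le2k^{1/4}\theta^{1/2}.$$
By the first claim of Lemma A.1,
$$\|m_{Q_0}-m_{P^*}\|\le\beta:=3\cdot2^{d/4}k^{1/4}\theta^{1/2}\le\frac{\varepsilon^3}{216\,k^{5/2}(2\rho)^{3d/2}}\le1.$$

Because the features have positive inner products,
$$\Big(\sum_jv_j\Big)^2\le k\sum_jv_j^2\le k\|m_{Q_0}\|^2\le4k.$$
We may therefore apply Lemma A.1 to $Q_0-P^*$ with $W=3\sqrt k$:
$$\|p_{Q_0}-p_{P^*}\|_1\le3k^{5/6}(2\rho)^{d/2}\beta^{1/3}+6d\sqrt k\,e^{-\rho^2/2}\le\varepsilon.$$
In particular, the mass of $Q_0$ is within $\varepsilon$ of one. Normalizing changes $p_{Q_0}$ by at most $\varepsilon$ in $L^1$, so $\mathrm{TV}(p_Q,p_{P^*})\le\varepsilon$. ∎

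*Finite precision.* Represent the features by the columns of the square root of their Gram matrix. Approximate these columns and the $r_j$ by rationals to accuracy $\gamma$. Use a rational projection whose trace objective is within $\gamma$ of optimal, and solve (2) exactly. This adds $O(\sqrt\gamma)(1+\sum_jv_j)$ to the bound on $\|m_{Q_0}-m_P\|$, while $\sum_jv_j\le\sqrt k\|m_{Q_0}\|$ still holds. For $\gamma$ a sufficiently small multiple of $\theta^2$, the slack in the bound on $\beta$ absorbs this error. No eigenvalue gap is needed.

### A.3 Proof of Theorem 4.1

**Lemma A.2.** *Let $h(\mu)=\sum_{j\le J}a_je^{-\|\mu-y_j\|^2/s_j}$, where $s_j\in\{2,4\}$ and $\sum_j|a_j|\le1$. For $\eta\in(0,1/2)$, a point with $h(\mu)\le\inf h+\eta$ can be found in time $\operatorname{poly}(J)\,(d+\log(1/\eta))^{O(d)}$.*

*Proof.* Let $\rho_0=2\sqrt{\log(8/\eta)}$. At points farther than $\rho_0$ from every $y_j$ we have $|h|\le\eta/8$. Keep one such point as a candidate. Cover all other points by at most $J(2\rho_0d+2)^d$ cubes of side $1/d$.

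Let $c$ be the centre of a cube and $u$ a real unit vector. For complex $|\zeta|\le1$ we have $|h(c+\zeta u)|\le e^{1/2}$. The cube lies within distance $1/2$ of $c$. By Cauchy's estimates, the Taylor polynomial of degree $\ell$ at $c$ approximates $h$ on the cube within $e^{1/2}2^{-\ell}$. Take $\ell=O(\log(1/\eta))$ and round the coefficients so that the total error is at most $\eta/8$.

Feasibility of $s$ polynomial inequalities of degree at most $\ell$ in $d$ real variables is decidable in time $(s\ell)^{O(d)}$, times a polynomial in the coefficient length (Renegar, 1992). We use this with the $2d$ faces of the cube and one sublevel constraint. Bisection finds a feasible level within $\eta/8$ of the polynomial's minimum on the cube. We then repeatedly halve the box, keeping a feasible half, until its diameter is at most $\eta/8$.

Since $h$ is 1-Lipschitz, any point of the final box minimizes $h$ on the cube to within $\eta/2$. Evaluate all candidates to accuracy $\eta/8$ and return the best. ∎

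*Proof of the theorem.* The running time follows from (3) and Lemma A.2, applied to $h_t/(1+2^{d/2})$.

Write $\hat g(\mu)$ for the term subtracted in (4). A Gaussian integral shows that
$$\mathbb E\hat g(\mu)=\int e^{-\|\mu-\nu\|^2/4}dP^*(\nu)=\langle T_{P^*},T_\mu\rangle.$$
Since $e^{-\|x-\mu\|^2/2}=\langle f_{2x},f_{2\mu}\rangle$,
$$\sup_\mu|\hat g(\mu)-\mathbb E\hat g(\mu)|\le2^{d/2}\Big\|\frac1N\sum_if_{2X_i}-\mathbb Ef_{2X_1}\Big\|.$$
The right side has second moment at most $2^d/N$, so it is at most $\eta$ with probability at least $0.99$. Assume this event.

Put $S_t=\sum_{s\le t}(T_{\mu_s}-T_{P^*})$. Then $h_t(\mu)$ is within $\eta$ of $\langle S_t,T_\mu\rangle/t$ for every $\mu$. Consequently
$$\langle S_t,T_{\mu_{t+1}}\rangle\le\inf_\mu\langle S_t,T_\mu\rangle+3\eta t\le\langle S_t,T_{P^*}\rangle+3\eta t.$$
Also $\|T_\mu-T_{P^*}\|^2\le2$ for every $\mu$. Hence $\|S_{t+1}\|^2\le\|S_t\|^2+6\eta t+2$, and
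$$\|T_P-T_{P^*}\|^2=\|S_M\|^2/M^2\le2/M+3\eta\le\theta^2.\qquad∎$$

### A.4 Proof of Theorem 4.2

If $d\le r+1$, apply Theorems 4.1 and 3.2 directly.

Otherwise, arrange $n$ samples as the rows of $A=A_0+Z$, where $A_0$ contains the means and $Z$ is an independent standard Gaussian matrix. Let $\Pi_0$ project $\mathbb R^n$ onto the column space of $A_0$, which has dimension at most $r+1$. Then
$$\frac{A^\top A}n=\frac{(\Pi_0A)^\top(\Pi_0A)}n+I+E,\qquad E=\frac{Z^\top Z}n-I-\frac{Z^\top\Pi_0Z}n.$$

Let $w_i$ and $\hat w_i$ be the true and empirical weights of the mean $z_i$. We have
$$\mathbb E\|Z^\top Z/n-I\|_F^2=\frac{d(d+1)}n,\qquad\mathbb E\|\Pi_0Z\|_F^2\le d^2,\qquad\mathbb E\sum_i|w_i-\hat w_i|\le\sqrt{k/n}.$$
Put $\gamma=\varepsilon^2/(100d)$. For some $n=\operatorname{poly}(d,k,1/\varepsilon)$, Markov's inequality gives, with probability at least $0.99$,
$$\|E\|\le\gamma,\qquad\|\Pi_0Z\|_F^2\le\gamma n,\qquad\sum_i|w_i-\hat w_i|\le\varepsilon/4.$$

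Let $V$ be spanned by the top $r+1$ eigenvectors of $A^\top A/n$. Since $\Pi_0A$ has rank at most $r+1$, the remaining eigenvalues are at most $1+\gamma$. Thus every unit $u\perp V$ satisfies $\|\Pi_0Au\|^2\le2\gamma n$. As $A_0=\Pi_0A-\Pi_0Z$, it follows that $\|A_0u\|^2\le6\gamma n$. Summing over an orthonormal basis of $V^\perp$ gives
$$\sum_i\hat w_i\operatorname{dist}(z_i,V)^2\le6\gamma d.$$
Projecting the means onto $V$ therefore changes the mixture in total variation by at most
$$\sum_iw_i\min\{1,\operatorname{dist}(z_i,V)\}\le\varepsilon/4+\sqrt{6\gamma d}<\varepsilon/2.$$

Fresh samples projected onto $V$ follow a $k$-mixture in dimension $r+1$. Learn it to accuracy $\varepsilon/2$, and regard the returned means as points of $\mathbb R^d$. ∎

### A.5 Proof of Theorem 4.3

We describe the covariance by sample differences, as in Ashtiani et al. (2018). Among the first $kd+1$ samples, some $d+1$ come from one component. Choose such a tuple using the labels only. Subtracting its first member from the others gives the columns of a matrix $Y=\Sigma^{1/2}G$. Here $G$ has a nondegenerate Gaussian law depending only on $d$. With probability at least $0.99$, both $\|G\|$ and $\|G^{-1}\|$ are at most a constant $c_d$.

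Enumerate all tuples with invertible $Y$, and all invertible $G'$ on a grid of step $\gamma$ in $[-c_d,c_d]^{d\times d}$. For the chosen tuple and the grid point nearest to $G$, the matrix $W=G'Y^{-1}$ satisfies
$$W\Sigma W^\top=(G'G^{-1})(G'G^{-1})^\top=I+O_d(\gamma).$$
A fresh sample multiplied by $W$ is then within total variation $O_d(\gamma)$ of a sample from a $k$-mixture.

Let $N\ge1/\varepsilon$ be the sample size of the learner given by Theorems 4.1 and 3.2. Take $\gamma$ to be a sufficiently small multiple of $1/N$, depending on $d$. Run that learner for every $W$, and map its output back by $W^{-1}$. For the correct $W$, the run succeeds with probability at least $0.98$.

We obtain $H=O_d(1)\,(k/\varepsilon)^{O(d^2)}$ hypotheses, one of which has error $O(\varepsilon)$. From $H$ densities that can be evaluated and sampled, the Scheffé tournament selects one with error $O(\varepsilon)$ whenever such a density is present. It succeeds with probability $0.99$ in time $\operatorname{poly}(H,1/\varepsilon)$ (Devroye & Lugosi, 2001). Rescaling $\varepsilon$ finishes the proof. ∎

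### A.6 Proof of Lemma 5.2

We write $\circ$ for the entrywise product.

**Lemma A.3.** *Let $B\ge32$ be a power of $32$ and $D=30B$. In time $\operatorname{poly}(B)$ one can construct a subspace $\mathcal C\subset\mathbb F^D$ containing $\mathbf 1$ and a matrix $R\in\mathbb F^{B\times D}$ with $R\mathbf 1=\mathbf 1$, such that:*

*(i) $R(u_1\circ u_2\circ u_3\circ u_4)=Ru_1\circ Ru_2\circ Ru_3\circ Ru_4$ for all $u_1,\dots,u_4\in\mathcal C$.*

*(ii) For every $I\subset[D]$ with $|I|\le B$, there is $E_I\in\mathbb F^{D\times B}$ with columns in $\mathcal C$, zero rows on $I$, and $RE_I=\mathrm{Id}$.*

*Proof.* The tower of Garcia & Stichtenoth (1996) over $\mathbb F$ contains a function field of genus $g\le B$ with a rational place $P_\infty$ and $31B$ further rational places. Generator matrices of its one-point codes at these places are computable in polynomial time (Shum et al., 2001).

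Call $B$ of these places *secret* and the other $D$ *public*. Let $\mathcal C$ consist of the public evaluations of the Riemann–Roch space $\mathcal L(4BP_\infty)$. A nonzero function in $\mathcal L(16BP_\infty)$ has at most $16B<D$ zeros. So the public values of a function in this space determine its secret values linearly. Let $R$ be any linear extension of this map to $\mathbb F^D$. This gives (i).

Since $4B-2B\ge2g-1$, the Riemann–Roch theorem shows that functions in $\mathcal L(4BP_\infty)$ take arbitrary values on any set of at most $2B$ of the places. Applying this to the secret places together with $I$ gives (ii). ∎

**Step 1: row and column equations.** Let $B$ be the least power of $32$ with $B^2\ge64n$. Greedily divide the clauses into groups of at most $B/2$ literal occurrences. All groups but one have at least $B/4$ occurrences, so there are at most $4n/B+1\le B/2$ groups. Group the variables in the same way. Give every group its own row of an unknown matrix $X\in\mathbb F^{B\times B}$.

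Each occurrence is an edge between a clause group and a variable group. This multigraph has maximum degree at most $B/2$, so a greedy proper edge colouring uses at most $B$ colours. An occurrence of colour $c$ receives the two cells of column $c$ in the rows of its groups. Different occurrences receive different cells. Impose these equations:

- The two cells of each occurrence are equal.
- In a variable row, all cells belonging to the same variable are equal.
- In a clause row, each clause satisfies $\prod(x-b)=0$. The product runs over its literals, $x$ is the literal's cell, and $b\in\{0,1\}$ is the value which makes the literal true.

This system is solvable exactly when the formula is satisfiable. Indeed, a value outside $\{0,1\}$ makes no factor vanish and can be replaced arbitrarily. After padding with trivial equations, the system reads
$$F_j(X_{j,:})=0,\qquad G_j(X_{:,j})=0\qquad(j\in[B]),$$
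where $F_j,G_j:\mathbb F^B\to\mathbb F^B$ are polynomial maps of degree at most three.

**Step 2: outer encoding.** Fix $E=E_\emptyset$, and treat rows of matrices as column vectors. For $U,Z,Z'\in\mathbb F^{D\times D}$ and $i\in[D]$, define the checks
$$\text{row }i:\quad U_{i,:}\in\mathcal C,\qquad RZ_{i,:}=\sum_jE_{ij}F_j(RU_{i,:}),\qquad RZ'_{i,:}=0;$$
$$\text{column }i:\quad U_{:,i}\in\mathcal C,\qquad RZ'_{:,i}=\sum_jE_{ij}G_j(RU_{:,i}),\qquad RZ_{:,i}=0.$$

Suppose the rows and columns of $U$ lie in $\mathcal C$, and put $X=RUR^\top$. Let $W\in\mathbb F^{D\times B}$ have rows $W_{i,:}=\sum_jE_{ij}F_j(RU_{i,:})$. The columns of $UR^\top$ lie in $\mathcal C$. Each column of $W$ is a linear combination of entrywise products of one column of $E$ and at most three columns of $UR^\top$. By (i) and $RE=\mathrm{Id}$,
$$(RW)_{j,:}=F_j(X_{j,:}).$$

The checks on $Z$ say that $ZR^\top=W$ and $RZ=0$. They imply $RW=0$. Conversely, if $RW=0$, then $Z=WE^\top$ passes them. Thus a valid $Z$ exists exactly when $X$ satisfies the row equations. By transposition, a valid $Z'$ exists exactly when $X$ satisfies the column equations.

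Given a solution $X$, choose $U$ uniformly among matrices with rows and columns in $\mathcal C$ and $RUR^\top=X$. This set contains $EXE^\top$. Then choose $Z$ and $Z'$ independently and uniformly subject to their checks.

**Step 3: simulating rows and columns.** Let $|I|,|J|\le B$, and call the rows in $I$ and the columns in $J$ *visible*. We show how to sample the visible part of $(U,Z,Z')$ without knowing $X$.

Adding $E_IXE_J^\top$ maps the choices of $U$ for the zero matrix bijectively to the choices for $X$. It changes no visible entry. So the visible part of $U$ can be sampled as if $X=0$.

Given $U$, we claim that the visible part of $Z$ is uniform among partial matrices which pass the visible checks. A linear image of a uniform point of an affine space is uniform on the image. It therefore suffices to extend each such partial matrix to a full solution. After subtracting one full solution, we may assume $W=0$. Complete the partial matrix arbitrarily to $Z_0$, and set
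$$Z=(\mathrm{Id}-E_IR)\,Z_0\,(\mathrm{Id}-R^\top E_J^\top).$$
Then $RZ=0$ and $ZR^\top=0$. The rows in $I$ are unchanged, because both $E_I$ and $Z_0R^\top$ vanish on them. The columns in $J$ are unchanged, because both $E_J^\top$ and $RZ_0$ vanish on them. This proves the claim, and the same argument applies to $Z'$.

The visible checks involve only visible entries of $U$. Hence Gaussian elimination samples the whole visible part.

**Step 4: inner encoding.** Each of the $2D$ rows and columns of the triple $(U,Z,Z')$ has $3D=90B$ symbols. Split it into $90$ blocks of length $B$, and replace each block by an independent uniform preimage under $R$. The result is one segment of length $90D=2700B$.

For each $(i,j)\in[D]^2$, a test applies $R$ to decode the segments of row $i$ and column $j$. It verifies both checks, and verifies that the two segments agree on entry $(i,j)$ of all three matrices. A string passing all tests decodes to a triple passing all checks. This proves properties 1 and 2.

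Finally, take a set of at most $B^2$ positions. Fewer than $B$ segments contain more than $B$ of them. Sample the corresponding rows and columns by Step 3, and encode them. In any other segment, each encoded block is observed on a set $I_0$ of at most $B$ positions. Adding $E_{I_0}x$ shows that the law of this observation does not depend on the content $x$ of the block. These blocks can therefore be sampled independently as encodings of zero. This proves property 3. ∎

### A.7 Proof of Theorem 5.1

Apply the sparsification lemma (Impagliazzo et al., 2001), and replace each variable by a cycle of equivalent copies. Under rETH, this shows that formulas of size $n$ cannot be decided in randomized time $2^{c'n}$, for some $c'>0$. Take such a formula with $n$ large, and apply Lemma 5.2.

**The instance.** Put
$$\ell=\lfloor(\log_2B)/100\rfloor,\qquad q=1024^\ell\le B^{0.1},\qquad\delta=2^{-\lceil B^{0.6}\rceil},\qquad\tau=\lceil B^{1.5}\rceil.$$
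Divide each segment into groups of $\ell$ symbols, padding the last group with zeros which the tests ignore. Identify each group with a number in $\{0,\dots,q-1\}$. A string becomes a vector $a\in\{0,\dots,q-1\}^d$, where
$$d=60B\lceil2700B/\ell\rceil=\Theta(n/\log n).$$
Each test reads $s=O(B)$ coordinates.

Suppose the formula is satisfiable. Since $\tau\ell\le B^2$, every marginal on at most $\tau$ coordinates of the distribution in Lemma 5.2 can be sampled from the formula. These marginals are specified by at most $(dq)^\tau$ numbers. By Carathéodory's theorem, some distribution on at most
$$k=(dq)^\tau+1$$
passing vectors has the same marginals. Let $P^*$ be the law of $\delta a$ under this distribution.

**Simulating samples.** In this paragraph $\varphi$ is univariate. The function $\min_{0\le b<q}\varphi(x-\delta b)$ is the minimum of the two extreme translates. Its integral is therefore $1-\lambda$ with $0<\lambda\le q\delta$. Thus
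$$\varphi(x-\delta b)=(1-\lambda)g(x)+\lambda g_b(x)$$
for explicit densities $g$ and $g_b$, where $g$ does not depend on $b$.

A sample from $p_{P^*}$ can be drawn as follows. Include each coordinate in a set $S$ independently with probability $\lambda$. Draw $(a_j)_{j\in S}$ from its marginal. Draw coordinate $j$ from $g_{a_j}$ if $j\in S$, and from $g$ otherwise. The formula alone suffices for this unless $|S|>\tau$, and
$$\Pr(|S|>\tau)\le(dq\delta)^\tau\le2^{-B^{2.1}/2}.$$

The distribution functions of $g$ and $g_b$ are explicit combinations of Gaussian distribution functions. Hence, for any $t\le2^n$, we can generate $t$ samples to $t$ digits in time $\operatorname{poly}(t,n)$, with total variation error $o(1)$.

**Decoding the output.** For real $x$, let $[x]\in\{0,\dots,q-1\}$ be such that every $\delta b$ with $b\ne[x]$ is at distance at least $\delta/4$ from $x$ modulo $\pi$. The points $\delta b$ are $\delta$-separated modulo $\pi$, so such a value exists and can be found with finite precision. Define
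$$u_b(x)=\prod_{b'\ne b}\Big(\frac8\delta\Big)^2\sin^2(x-\delta b'),\qquad\Phi(\mu)=\sum_{\text{tests}}\ \sum_{\text{rejected }(b_j)}\ \prod_ju_{b_j}(\mu_j).$$
Here $j$ runs over the coordinates read by the test, and the inner sum runs over the patterns which the test rejects.

We have $u_b\ge0$ and $u_{[x]}(x)\ge1$, while $u_b(\delta b')=0$ for $b'\ne b$. Therefore $\Phi$ is nonnegative and vanishes on the atoms of $P^*$. Moreover, $\Phi(\mu)\ge1$ whenever the vector $[\mu]=([\mu_j])_j$ fails a test.

The absolute values of the Fourier coefficients of $\sin^2$ sum to one. So $\Phi(\mu)=\sum_\xi c_\xi e^{i\xi^\top\mu}$, where $\|\xi\|^2\le4q^2s$ and
$$\sum_\xi|c_\xi|\,e^{\|\xi\|^2/2}\le H:=900B^2\,q^s\,(8/\delta)^{2qs}\,3^{2q^2s}=2^{O(B^{1.7})}.$$
For every probability measure $Q$, we have $\int e^{i\xi^\top\mu}dQ=e^{\|\xi\|^2/2}\int e^{i\xi^\top x}p_Q(x)\,dx$. Hence
$$\int\Phi\,dQ=\int\Phi\,d(Q-P^*)\le2H\cdot\mathrm{TV}(p_Q,p_{P^*}).$$
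Set $\varepsilon=1/(4H)$. Any $\varepsilon$-accurate output, with any number of atoms, then has an atom $\mu$ with $\Phi(\mu)\le1/2$. For this atom, $[\mu]$ passes all tests.

**The reduction.** Suppose a learner takes time $t\le2^n$ for these parameters $(d,k,\varepsilon)$. Run it for $t$ steps on simulated samples, rejecting if the simulation fails. Accept exactly when some returned mean $\mu$ gives a passing vector $[\mu]$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $9/10-o(1)$. The total time is $\operatorname{poly}(t,n)$.

For (a), note that $d\log d=O(n)$ and $\log(k/\varepsilon)=O(B^{1.7})=o(n)$. A running time of $d^{o(d)}\operatorname{poly}(k/\varepsilon)$ gives $t=2^{o(n)}$, which contradicts rETH.

For (b), fix $\gamma>0$ and decrease $\varepsilon$ until $k/\varepsilon=2^{\lceil\gamma n\rceil}$. For large $n$, the assumption on $d_0$ gives $d_0(k/\varepsilon)\ge d$. The learner then takes time $t=2^{O(\gamma n)}$, which contradicts rETH when $\gamma$ is small enough. ∎
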